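# Duality and the round-trip ℓ-center and covering problems on networks with one-way streets

Claude

*Autonomous unpublished manuscript*

ABSTRACT

On a tree, the least number of depots that serve given pickup-and-delivery jobs within prescribed round-trip lengths equals the largest number ν of jobs no two of which can share a depot (Kolen, 1980). We determine the minor-closed classes of networks on which this duality survives approximately when streets may be one-way.

Suppose the class omits some projective-planar graph and some graph that is planar apart from one edge, as the class of planar graphs does. Then, for every fixed ε > 0, O(ν log³(2ν)) depots suffice if round trips may be longer by a factor 1+ε. In every other minor-closed class no factor below 2 gives any bound, even for ν = 1. With the factor 2, ν depots suffice on every network. For the classes of the first kind we deduce an approximate duality result for the ℓ-center problem with arbitrary nondecreasing costs.

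KEY WORDS & PHRASES: *location theory, round-trip, directed networks, packing and covering, graph minors*

## 1. INTRODUCTION

A carrier has $m$ jobs. For job $i$ a vehicle leaves a depot, collects a load at $p_i$, delivers it at $q_i$ and drives home. In a town with one-way streets the way home may bear no relation to the way out. We ask when the need for many depots can still be explained by many jobs that conflict in pairs.

A *network* is a finite strongly connected directed graph with nonnegative arc lengths. We write $d(x,y)$ for the distance from $x$ to $y$, and $G=(V,E)$ for the underlying undirected graph. Depots may be placed at any vertices. The round-trip distance of job $i$ from $x$ is

$$D_i(x)=d(x,p_i)+d(p_i,q_i)+d(q_i,x).$$

Each job has a positive limit $r_i\ge D_i(p_i)$. For $\sigma\ge1$ let $E_i(\sigma)=\{x\in V\mid D_i(x)\le\sigma r_i\}$. We call $E_i=E_i(1)$ the *region* of job $i$, and we call two jobs *compatible* if their regions meet. The *round-trip covering problem* with stretch $\sigma$ and the *dual problem* are

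$$\tau_\sigma=\min\{|X| \;:\; X\cap E_i(\sigma)\ne\emptyset\text{ for all } i\},$$

$$\nu=\max\{|I| \;:\; \text{no two jobs of } I \text{ are compatible}\}.$$

KOLEN [6] proved that $\tau_1=\nu$ on a tree and derived a min-max formula for the nonlinear round-trip ℓ-center problem. The case $p_i=q_i$ is due to TANSEL, FRANCIS, LOWE & CHEN [16].

Call a graph *edge-apex* if the deletion of at most one edge makes it planar. Logarithms have base 2. Our main result is the following.

**THEOREM 1.1.** *Let $\mathcal G$ be a minor-closed class of graphs. For instances with $G\in\mathcal G$ the following are equivalent.*

*(a) Some projective-planar graph and some edge-apex graph lie outside $\mathcal G$.*

*(b) For every $\varepsilon>0$ there is a constant $C=C(\mathcal G,\varepsilon)$ such that always $\tau_{1+\varepsilon}\le C\nu\log^3(2\nu)$.*

*(c) There are constants $\sigma<2$ and $C$ such that $\nu=1$ implies $\tau_\sigma\le C$.*

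Thus approximate duality holds on all planar networks, and a single flyover can destroy it. The constant in (b) comes from Ramsey's theorem and we do not estimate it.

The closest earlier results concern balls in undirected graphs. Following CHEPOI, ESTELLON & VAXÈS [3], BOUSQUET et al. [2] proved a linear packing-covering bound for balls in every proper minor-closed class. Example 2.2 shows that this fails for directed round trips, even when $p_i=q_i$. LE & WULFF-NILSEN [7] bounded the VC-dimension of directed balls. That compares covers with fractional covers, but not with $\nu$. REED & SHEPHERD [13] studied packing and covering of all directed cycles of a planar graph, without terminals or length limits. Our use of short directed paths in place of small balls is in the spirit of THORUP [17].

In Section 2 we give the two obstructions.

In Sections 3 and 4 we prove the main step. If no vertex comes close to serving many jobs, then two large groups of jobs can be compatible only by crossing like the rows and columns of a directed grid. The crossing gives rows and columns opposite signs. Because vehicles must return, no large group carries both signs. Hence three large groups cannot be mutually compatible.

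In Section 5 we deduce Theorem 1.1. In Section 6 we treat the ℓ-center problem, and in Section 7 we discuss special cases.

## 2. THE ROUND-TRIP COVERING PROBLEM

The first inequality below is the familiar greedy bound for center problems (cf. PLESNÍK [12]).

**THEOREM 2.1.** (*Weak Duality*). *On every network $\tau_2\le\nu\le\tau_1$.*

PROOF. Disjoint regions need different depots, so $\nu\le\tau_1$. If $y\in E_i\cap E_j$, then $d(y,p_i)+d(p_i,y)\le D_i(y)\le r_i$. Hence

$$D_j(p_i)\le r_j+r_i\quad\text{for compatible } i,j. \tag{1}$$

Scan the jobs by nondecreasing limit, and select each job that is compatible with no job selected before. By (1), the points $p_i$ of the selected jobs form a cover with stretch 2. □

**EXAMPLE 2.2.** The *twisted grid* $M_n$ has vertices $(x,y)$ with $1\le x,y\le n$. It has arcs of length 0 from $(x,y)$ to $(x+1,y)$ and to $(x,y+1)$, where these exist. For each $a$ it has an arc of length 1 from $(a,n)$ to $(1,a)$. Drawing the latter arcs through a crosscap embeds $M_n$ in the projective plane.

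Let $C_a$ be the cycle that runs straight from $(1,a)$ to $(a,a)$, then straight to $(a,n)$, and back to $(1,a)$. Any two of these cycles meet, and no vertex lies on three.

Put $p_a=q_a=(a,a)$ and $r_a=1$. A nontrivial closed walk of length less than 2 uses exactly one long arc, say from $(c,n)$ to $(1,c)$. If it visits $(a,a)$, then $c\le a\le c$, and the walk is $C_a$. So $E_a(\sigma)=V(C_a)$ for $\sigma<2$. Therefore $\nu=1$ and $\tau_\sigma\ge n/2$.

**EXAMPLE 2.3.** Take the vertices $(x,y)\in\mathbb Z_{2n}\times\{0,\dots,n\}$ with $x\equiv y \pmod 2$, and arcs from $(x,y)$ to $(x\pm1,y+1)$. Add a vertex $o^-$ with arcs to all $(x,0)$, and a vertex $o^+$ with arcs from all $(x,n)$. All these arcs have length 0 and form a planar graph. Add one arc of length 1 from $o^+$ to $o^-$.

For even $a$ put $q_a=(a,0)$, $p_a=(a+n,n)$ and $r_a=1$. Then $d(p_a,q_a)=1$. For $\sigma<2$ the set $E_a(\sigma)$ therefore consists of the vertices on paths of length 0 from $q_a$ to $p_a$, namely the vertices $(a\pm y,y)$. Any two of these sets meet, since $a+y\equiv a'-y \pmod{2n}$ has a solution. No vertex lies in three. Again $\nu=1$ and $\tau_\sigma\ge n/2$.

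The two examples show that (c) implies (a), and (b) clearly implies (c). It remains to show that (a) implies (b).

In Sections 3–5 we fix a projective-planar graph $H_1$ and an edge-apex graph $H_2$, and we assume that neither is a minor of $G$. In particular $G$ has no $K_h$ minor, where $h=\max\{3,|V(H_1)|\}$.

## 3. ROUTES

In this section and the next we also fix $\delta\in(0,1)$ and an integer $k\ge2$, and all limits satisfy $r_i\le1$. A vertex $x$ *nearly serves* job $i$ if $D_i(x)\le r_i+3\delta$. We assume that the family of jobs is *$k$-sparse*: no vertex nearly serves $k$ of them.

A quantity is *bounded* if it is at most a constant depending only on $H_1,H_2,\delta,k$. When we obtain a *large* set from a large set, we mean that its size tends to infinity with the original size, at a rate depending only on these parameters.

A *route* of job $i$ is a shortest path from $q_i$ to some $x\in E_i$, followed by a shortest path from $x$ to $p_i$. We say that $i$ *owns* the route. We record three facts.

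- All vertices of a route lie in $E_i$. Hence $E_i$ is connected in $G$.
- Every route is part of a closed directed walk of length at most 1.
- If a directed walk from $q_i$ to $p_i$ is at most $3\delta$ longer than a route of $i$, then all its vertices nearly serve $i$.

A directed path is *short* if its length is at most $\delta$. Put $N=\lfloor1/\delta\rfloor+2$. We cut the vertex sequence of each route $R$ after $x$, and whenever the distance traveled reaches a new multiple of $\delta$. This gives consecutive short paths $R^1,\dots,R^N$, some possibly empty, called the *pieces* of $R$.

If a path meets a path $X$, its *hull* on $X$ is the subpath of $X$ from the first to the last common vertex.

**LEMMA 3.1.** *If a piece of a route of $i$ meets a short path $X$, then every vertex of its hull on $X$ nearly serves $i$.*

PROOF. Follow the route to the first vertex of the hull, traverse the hull, and resume the route at the last vertex of the hull. We repeat at most $\delta$ of the route and add at most $\delta$. □

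**LEMMA 3.2.** *Let $X,X'$ be short paths, possibly equal. Let $R_1,\dots,R_n$ be routes of distinct jobs, where $R_i$ contains $a_i\in X$ and $b_i\in X'$. If $a_1,\dots,a_n$ occur in this order on $X$, and $b_n,\dots,b_1$ in this order on $X'$, then $n<2Nk$.*

PROOF. Otherwise there are $k$ routes that visit their two marked vertices in the same order, and whose lengths between these visits differ by at most $\delta$. By symmetry assume they visit $a_i$ first. Let $j$ be the largest of their indices.

In each of these routes replace the part from $a_i$ to $b_i$ as follows: go along $X$ to $a_j$, along $R_j$ to $b_j$, and along $X'$ to $b_i$. This adds at most $3\delta$. So $a_j$ nearly serves $k$ jobs, a contradiction. □

**LEMMA 3.3.** *Let $W_{ij}$ ($1\le i,j\le h^2$) be connected vertex sets of $G$ such that $W_{ij}$ meets $W_{i'j'}$ whenever $i=i'$ or $j=j'$. Then some $W_{ij}$ meets some $W_{i'j'}$ with $i\ne i'$ and $j\ne j'$.*

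PROOF. Suppose not. Subdivide each edge of $K_h$ three times. The result is a subgraph of $K_{h^2,h^2}$, so each of its edges has a set $W_{ij}$. Two of these sets meet exactly when their edges share an end.

For each vertex of $K_h$, unite the sets of its incident edges. For each edge of $K_h$, unite the sets of its two middle edges. The unions of either kind are connected and pairwise disjoint. Each union of the second kind meets exactly the two corresponding unions of the first kind. This gives a $K_h$ minor, a contradiction. □

Two disjoint sets of jobs are *joined* if every job of one is compatible with every job of the other.

**LEMMA 3.4.** *If $I$ and $J$ are large and joined, then $I\cup J$ has large disjoint subsets $I',J'$, with one route chosen for each of their jobs, such that every chosen route of $I'$ meets every chosen route of $J'$.*

PROOF. Order $I$ and $J$. For $i\in I$ and $j\in J$ choose routes $R_{ij}$ of $i$ and $K_{ij}$ of $j$ through a common vertex. By the product form of Ramsey's theorem we may assume that the intersection pattern of the eight routes with subscripts in $\{i,i'\}\times\{j,j'\}$ is the same for all $i<i'$ and $j<j'$.

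Apply Lemma 3.3 to the sets $R_{ij}\cup K_{ij}$. Some route with subscript $ij$ meets some route with subscript $i'j'$, where $i\neq i'$ and $j\ne j'$. This remains true when $i,i'$ range over the appropriate opposite halves of $I$, and $j,j'$ over the appropriate opposite halves of $J$. In each of the two routes, let the owner range over its half and keep the other subscript fixed. □

A *grid* consists of disjoint paths called rows and disjoint paths called columns, with the following property. Every row meets every column, the hulls of the columns on each row are disjoint and occur in increasing order, and the same holds for the rows on each column. Contracting the two hulls at each crossing gives an ordinary grid as a minor.

**LEMMA 3.5.** *A family of pairwise intersecting routes of distinct jobs has bounded size.*

PROOF. Let $R_1,\dots,R_n$ be a large such family. By Ramsey's theorem we may assume that the nonempty set

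$$\Sigma=\{(u,v)\mid R_a^u\cap R_b^v\neq\emptyset\}$$

is the same for all $a<b$. For each $(u,v)\in\Sigma$ we may also assume that the following do not depend on $a<b<c$:

- whether the hull of $R_b^v$ on $R_a^u$ precedes, follows or meets that of $R_c^v$;
- whether the hull of $R_a^u$ on $R_c^v$ precedes, follows or meets that of $R_b^u$.

Pairwise intersecting subpaths of a path have a common vertex, so Lemma 3.1 excludes "meets". Apply Lemma 3.2 to $R_2,\dots,R_{n-1}$ and pieces of $R_1$ and $R_n$. It shows that all these orders have the same direction. After reversing the numbering if necessary, all hulls occur in increasing order.

Suppose that $(u,v)\in\Sigma$ with $u\ge v$, and choose $z_{ab}\in R_a^u\cap R_b^v$. For $1<c<n$, follow $R_c$ to $z_{1c}$, then $R_1^u$ to $z_{1n}$, then $R_n^v$ to $z_{cn}$, and then finish along $R_c$. We leave $R_c$ in piece $v$ and rejoin it in piece $u\ge v$, so we add at most $3\delta$. Thus $z_{1n}$ nearly serves $n-2$ jobs, which is impossible.

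Hence $u<v$ throughout $\Sigma$. Choose $(u,v)\in\Sigma$ with $v-u$ smallest, and choose vertices $z_{ab}$ as before. Call $R_a^u$ row $a$ and $R_b^v$ column $b$. Among the pieces numbered $u,\dots,v$, different routes meet only where row $a$ meets column $b$ with $a<b$.

Let $n=3s$. Rows $1,\dots,s$ and columns $2s+1,\dots,3s$ form a grid, which we trim at its outermost hulls. For $1\le a\le s$ put $b=2s+a$ and $c=2s+1-a$. Define a walk $T_a$ in three steps:

1. leave the grid along column $b$ and continue to $z_{cb}$;
2. follow $R_c$ from $z_{cb}$, in piece $u$, to $z_{ac}$, in piece $v$;
3. follow row $a$ back to the grid.

By the order of the hulls, $T_a$ meets the grid only at its ends. Also, the part of row $c$ that it uses meets no column numbered at most $2s$. Four possible intersections of $T_a$ and $T_{a'}$ remain, where $a<a'$, $b<b'$ and $c>c'$.

- Row $c$ meets column $b'$ after $T_{a'}$ has left that column.
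- Row $c'$ meets column $b$ before $T_{a'}$ enters that row.
- Row $a$ meets column $c'$ before $T_a$ enters that row.
- Row $a'$ meets column $c$ after $T_a$ has left that column.

So the walks $T_a$ are internally disjoint, and $G$ contains the twisted grid $M_s$ as a minor.

The cycles $C_a$ of Example 2.2 are one-sided, so every noncontractible closed curve in the projective plane meets all of them. Hence $M_s$ has face-width at least $s/2$. By ROBERTSON & SEYMOUR [14, VII], a graph embedded in the projective plane with sufficiently large face-width contains $H_1$ as a minor. Thus $s$ is bounded. □

## 4. THREE GROUPS OF COMPATIBLE JOBS

**THEOREM 4.1.** *There is a number $t=t(H_1,H_2,\delta,k)$ such that a $k$-sparse family of jobs with limits at most 1 contains no three pairwise joined sets of size $t$.*

Suppose that $I_1,I_2,I_3$ are such sets, with $t$ large, and discard all other jobs. We first draw the routes in the sphere and then attach signs to them.

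We use the following theorem of MORELLE, PROTOPAPAS, THILIKOS & WIEDERRECHT [11, Theorem 4.8]. It is stated there for a large wall and for vortices of bounded depth. We give the usual tangle form, which follows because a tangle of large order controls a large wall [15], and a vortex of bounded depth has a path decomposition as in (ii) [14, IX].

**STRUCTURE THEOREM.** *There are integers $\mu\ge1$ and $\theta>2\mu+1$, depending only on $H_1,H_2$, with the following property. Given a tangle of order $\theta$ in $G$, we can write $G$ as an edge-disjoint union of subgraphs ("cells"), assign to each cell a closed disc in the sphere, and place some vertices ("nodes") at distinct points of the sphere, so that:*

*(i) The nodes of a cell are the nodes in its disc, and they lie on the boundary of the disc. Distinct cells share only nodes, and so do distinct discs.*

*(ii) At most $\mu$ cells ("vortices") have more than three nodes; the other cells are called small. A vortex with nodes $x_1,\dots,x_s$ in cyclic order has a path decomposition with bags $B_1,\dots,B_s$, where $x_i\in B_i$ and $|B_i\cap B_{i+1}|\le\mu$.*

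*(iii) No small cell and no bag contains the large side of a separation in the tangle.*

If $G$ is planar this theorem is not needed: take every vertex as a node and every edge as a cell.

Our jobs define a tangle of order $\theta$. The separator of a separation of order less than $\theta$ meets fewer than $\theta k$ regions. For $t>\theta k$ the other regions have a connected union, so they lie on one side, which we call large. Three small sides cannot cover $G$, since some region avoids all three separators. We apply the theorem to this tangle.

Call the small cells and the bags *zones*. The *boundary* of a small cell is its set of nodes. The boundary of $B_i$ is $\{x_i\}\cup(B_i\cap B_{i-1})\cup(B_i\cap B_{i+1})$, where $B_0=B_{s+1}=\emptyset$. The other vertices of a zone belong to no other zone, and all their neighbors lie in the zone. By (iii), a region that meets a zone meets its boundary.

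For a node $x$ of a vortex, let $S(x)$ be the union, over the vortices containing $x$, of the boundary of the bag $B_i$ with $x_i=x$. Put $\kappa=\mu(2\mu+1)k$. Then at most $\kappa$ regions meet any one zone or any one set $S(x)$.

We define a plane graph $\Pi$. In the disc of each small cell draw a new vertex, its *center*, and the complete graph on the center and the nodes of the cell. In the disc of each vortex draw the path $x_1\dots x_s$ close to the boundary.

The *trace* of a walk of $G$ is the following walk in $\Pi$. Cut the walk at its nodes, so that each part lies in one cell.

- Replace a part in a small cell by the edge of that disc between its ends, or by one vertex if they coincide. An end that is not a node is represented by the center.
- In a vortex, fix for each vertex $v$ an index $\iota(v)$ with $v\in B_{\iota(v)}$, where $\iota(x_i)=i$. Replace $v$ by $x_{\iota(v)}$, and each edge $vv'$ by the subpath of $x_1\dots x_s$ from $x_{\iota(v)}$ to $x_{\iota(v')}$.

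If this last subpath contains $x_i$, then $v$ or $v'$ lies in $B_i$. Consequently,

$$\text{each vertex of }\Pi\text{ lies on traces of routes of at most }\kappa\text{ jobs.}\tag{2}$$

A short path is *free* if its ends are nodes and it contains no vertex of a vortex. Its trace is a path through exactly its nodes. Each of these nodes lies on the trace of a route if and only if it lies on the route.

The next lemma is a variant of the known fact that vortices have bounded bidimensionality (see [11, Section 1.4]).

**LEMMA 4.2.** *Take disjoint connected vertex sets of $G$, each meeting some $S(x)$. Call two of them adjacent if an edge of $G$ joins them or if both meet the same $S(x)$. The resulting graph has bounded treewidth.*

PROOF. Let $G^*$ be the union of complete graphs on the boundaries of the small cells and on the sets $S(x)$. Restricted to $G^*$, the given sets remain connected, and adjacent sets are joined by an edge. So our graph is a minor of $G^*$, with a vortex vertex in each branch set.

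Every vertex of $G^*$ outside the vortices is a node, and its incident edges also occur in $\Pi$. Delete such vertices if they are in no branch set. Contract the others, within their branch sets, into nodes of vortices. Perform the same operations in $\Pi$ and delete the centers, obtaining $\Pi'$.

Adding to $\Pi'$ one vertex per vortex, adjacent to its nodes, gives a planar graph dominated by at most $\mu$ vertices. Its components have bounded radius, so $\Pi'$ has bounded treewidth [14, III].

In a tree decomposition of $\Pi'$, replace each $x$ by $S(x)$. For any vertex $v$, the nodes $x$ with $v\in S(x)$ are connected along the vortex paths. We therefore obtain a tree decomposition of bounded width of the contracted $G^*$. □

A *bundle* is a set of routes of distinct jobs with pairwise disjoint traces.

**LEMMA 4.3.** *Every large set of routes of distinct jobs contains a large bundle.*

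PROOF. By Ramsey's theorem and Lemma 3.5, it suffices to exclude a large set of disjoint routes whose traces pairwise meet.

A route that avoids all zone boundaries has a one-point trace, so by (2) there is no such route in the set. Hence a route of the set that meets a bag meets its boundary. Each trace contains at most two centers, so by (2) we can pass to a large subset in which no center is shared. Now any two traces share a node $x$ of a vortex, and both routes meet $S(x)$. This gives a large complete graph in Lemma 4.2, a contradiction. □

Orient the sphere. For each job, extend the traces of its routes at both ends by a small arc into a face of $\Pi$, using the same two arcs for all its routes. Let $X$ be a free path whose ends are not on the route $R$. We write $X\cdot R$ for the algebraic intersection number of the trace of $X$ with the extended trace of $R$. An inequality for $X\cdot R$ includes the assertion that it is defined.

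A bundle is *positive* if there are free paths $X_1,\dots,X_k$, contained in pieces of routes of $k$ distinct jobs, with $X_j\cdot R>0$ for every $j$ and every $R$ in the bundle. *Negative* bundles are defined with the opposite inequality. A set of jobs is positive, or negative, if it is the set of owners of such a bundle. Both properties pass to subsets.

**LEMMA 4.4.** *If $I$ and $J$ are large and joined, then $I\cup J$ contains a large positive set and a large negative set.*

PROOF. *Step 1: a grid.* Lemmas 3.4 and 4.3 give large bundles $(R_i)$ and $(K_j)$ such that each $R_i$ meets each $K_j$. By Ramsey's theorem we may assume that $R_i^u$ meets $K_j^v$ for fixed $u,v$ and all $i,j$, and that the relative positions of hulls are uniform. Lemma 3.1 excludes overlapping hulls. After renumbering, the rows $R_i^u$ and the columns $K_j^v$ form a large grid, with hulls increasing in the direction of travel.

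*Step 2: a grid in $\Pi$.* A *block* is a subgrid on consecutive rows and columns, trimmed at its outermost hulls. Cut the grid into a large square array of large blocks. With the subpaths between them, these form a large grid minor.

Each block meets more than $\kappa$ regions, so it is not contained in a zone. Hence a block with a vortex vertex meets some $S(x)$. By Lemma 4.2 some block has no vortex vertex. Keep only that block.

A subpath of a row that meets more than $\kappa$ columns contains a node, and similarly for columns. Delete the outer $\kappa+1$ rows and columns on each side, and shorten the others to free paths that retain all remaining hulls.

If a row and a column meet at a vertex that is not a node, then each traverses its cell between two of at most three nodes. So they also share a node. Their traces therefore form a large grid in $\Pi$.

*Step 3: a disc.* Cut this grid into an $L\times L$ array of blocks with $n$ rows and $n$ columns each, where $n$ is large and $L$ is much larger. The first and last rows and columns of a block contain a cycle with four sides. We call them bottom (row 1), top (row $n$), left (column 1) and right (column $n$).

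For $1<j<n$ let $X_j$ be the part of column $j$ from its last node on row 1 to its first node on row $n$. Define parts $Q_i$ of the rows in the same way. The interiors of all these parts have a connected union that avoids the cycle. So they lie in one closed disc $\Delta$ bounded by the cycle.

If the block is not on the border of the array, the rest of the array is connected. It attaches to the bottom and the top, and it avoids the $Q_i$. Hence it lies outside $\Delta$. The discs of the $(L-2)^2$ inner blocks are therefore disjoint. The traces of the routes involved have at most $4Ln$ ends, so we can choose a disc $\Delta$ that contains none of them.

*Step 4: the signs.* Number the routes according to this block, and let $1<i<n$. The trace of $R_i$ avoids the bottom and the top, since the $R_i$ form a bundle. So it enters and leaves $\Delta$ only on the left and on the right.

It never travels from right to left within $\Delta$. If it did, $R_i$ would visit $X_{n-1},\dots,X_2$ in this order, and at least $(n-2)/N$ of these visits would lie on one piece. Row $i$ visits the same routes $K_j$ in increasing order. This contradicts Lemma 3.2.

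The trace does travel from left to right along $Q_i$. So all numbers $X_j\cdot R_i$ with $1<i,j<n$ are nonzero and have the same sign. The same argument applies to the numbers $Q_i\cdot K_j$. Their sign is the opposite one, because intersection numbers are antisymmetric. □

The next lemma says that a signed bundle can be crossed in only one direction.

**LEMMA 4.5.** *If $(R_i)$ is a positive bundle and $X_0$ is a free path, then the number of $i$ with $X_0\cdot R_i<0$ is bounded. The same holds with all signs reversed.*

PROOF. Suppose the number is large, and keep only these routes. Let $X_1,\dots,X_k$ witness positivity.

For $X\in\{X_0,\dots,X_k\}$ and each piece of $R_i$ that shares a node with $X$, take the subpath of $X$ from the first to the last common node. Merge overlapping subpaths belonging to the same $i$. This gives between 1 and $N$ disjoint *intervals of $i$* on $X$, whose ends are nodes of $R_i$.

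By Lemma 3.1, each vertex of $X$ lies in fewer than $k$ intervals. So the number of overlapping pairs of intervals is at most a constant times the number of routes. We may therefore pass to a large subfamily whose intervals are disjoint on every $X$. By Ramsey's theorem we may assume that, on each $X$, the number and relative order of the intervals of $i$ and $i'$ are the same for all $i<i'$.

The $u$-th intervals on $X$ now form a monotone sequence in $i$. By Lemma 3.2 its direction is the same for all $u$ and $X$, say increasing. For each $u$ before the last there are two possibilities:

1. all $u$-th intervals precede all $(u+1)$-th intervals;
2. the $(u+1)$-th interval of $i$ precedes the $u$-th interval of $i'$ whenever $i<i'$.

Cut $X$ into *sections* at each break of the first kind. Suppose a section contains the intervals numbered $u,\dots,v$, where $u<v$. By repeated use of the second possibility, the $v$-th interval of 1 precedes the $u$-th interval of $1+v-u$. By uniformity the same holds for all $i<i'$. Thus, in every section, all nodes of $R_i$ precede all nodes of $R_{i'}$ when $i<i'$.

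For an index $i$ that is not first or last, the *$i$-passage* of a section is its subpath from its last node on $R_{i-1}$ to its first node on $R_{i+1}$. The number $X\cdot R_i$ is the sum of $P\cdot R_i$ over the $i$-passages $P$ of $X$.

Since $X_0$ has at most $N$ sections, one section contributes negatively for two indices $i$ and $i'\ge i+3$. The corresponding passages are disjoint. If each of $X_1,\dots,X_k$ met both, then by Lemma 3.1 the last vertex of the first passage would nearly serve $k$ jobs. So some $X_j$ avoids one of them, say the $i$-passage $P$. We have $P\cdot R_i\le-1$, while $X_j$ has an $i$-passage $P'$ with $P'\cdot R_i\ge1$.

Join the first nodes of $P$ and $P'$ by a path in the trace of $R_{i-1}$, and their last nodes by a path in the trace of $R_{i+1}$. With the traces of $P$ and $P'$ this forms a simple closed curve. Its intersection number with the extended trace of $R_i$ is $\pm(P'\cdot R_i-P\cdot R_i)$, which has absolute value at least 2. By the Jordan curve theorem it must be $0$ or $\pm1$, a contradiction. □

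We now use the fact that the trips are closed.

**LEMMA 4.6.** *A set of jobs that is both positive and negative has bounded size.*

PROOF. Let $(R_i)$ be a large positive bundle and $(K_i)$ a negative bundle, where $i$ owns both $R_i$ and $K_i$. Let $X$ be one of the paths witnessing positivity, running from $y$ to $y'$. By (2) and Lemma 4.5, after discarding a bounded number of jobs we have $X\cdot R_i>0\ge X\cdot K_i$ for all remaining $i$. Let $n$ be their number.

The trace of $R_i$ followed by the reversed trace of $K_i$ is a closed curve. Let $w_i$ be its winding number function, normalized by $w_i(y)=0$. We choose its sign so that

$$P\cdot R_i-P\cdot K_i=w_i(z')-w_i(z)\tag{3}$$

for every free path $P$ from $z$ to $z'$ with both ends off the curve. Then $w_i(y')\ge1$.

For a node $z$, let $\varphi(z)$ count the jobs $i$ such that $z$ is off the curve of $i$ and $w_i(z)\ge1$. Thus $\varphi(y)=0$ and $\varphi(y')=n$.

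Two nodes of one cell are joined by an edge of $\Pi$ or by an arc through a face of $\Pi$. By (2), their values of $\varphi$ differ by at most $\kappa$. In particular, the values at nodes of vortices lie in $\mu$ intervals of length $\kappa$. So some open interval $(A,B)\subseteq(0,n)$ of length at least $(n-\mu\kappa)/(\mu+1)$ contains none of these values.

Since $X$ lies on a route, there is a directed path of length at most 1 from $y'$ back to $y$. On it take the first node with $\varphi\le A$, and the last earlier node with $\varphi\ge B$. The nodes strictly between these two have values in $(A,B)$. They span a subpath that contains no node of a vortex, and hence no vertex of a vortex. Along this subpath $\varphi$ drops by at least $B-A-2\kappa$.

Divide its nodes into at most $N$ consecutive groups, each spanning a short path. Each step between groups changes $\varphi$ by at most $\kappa$. So along one of the resulting free paths, say $P$, the drop of $\varphi$ is large.

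By (2) and (3), $P\cdot R_i-P\cdot K_i<0$ for a large number of $i$. Each such $i$ has $P\cdot R_i<0$ or $P\cdot K_i>0$. This contradicts Lemma 4.5. □

PROOF OF THEOREM 4.1. By Lemma 4.6, choose $n_0$ so that no set of $n_0$ jobs is both positive and negative. By Lemma 4.4, choose $g(n)$ so that the union of two joined sets of size $g(n)$ contains a positive set and a negative set of size $n$. Put $n_1=g(2n_0)$, and let $t>\theta k$ and $t\ge g(2n_1)$.

Of any two of $I_1,I_2,I_3$, one contains a positive set of size $n_1$. Hence at least two of them do. These two positive sets are joined, so their union contains a negative set of size $2n_0$. At least $n_0$ of its jobs lie in one of the two positive sets, a contradiction. □

## 5. AN APPROXIMATE DUALITY RESULT

We now drop the assumptions of sparsity and $r_i\le1$. Fix $\varepsilon\in(0,1)$. Constants in this section depend only on $H_1,H_2,\varepsilon$.

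The plan of passing through a fractional cover is that of ALON & KLEITMAN [1]. We need two known results.

**Separators** (LEE [8]; an error in that proof is repaired by DAVIES, RZĄŻEWSKI, SPALDING-JAMIESON & WALCZAK [4]). Consider an intersection graph of connected vertex sets of a $K_h$-minor-free graph. If it has $n$ vertices and $e$ edges, then it has a set of at most $c_h\sqrt e$ vertices whose removal leaves components of order at most $2n/3$. This applies to the compatibility graph of any family of jobs.

**Fractional Helly theorem** (MATOUŠEK [10]). For each bound on the VC-dimension there is a $k$, and for each $\eta>0$ a $\beta>0$, with the following property. If $n\geq k$ sets obey that bound and at least a fraction $\eta$ of their $k$-subfamilies have a common point, then some point lies in at least $\beta n$ of the sets.

We also use the standard theorems on ε-nets and ε-approximations [9, Chapter 10].

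**LEMMA 5.1.** *There are sets $F_i$ with $E_i(1+\varepsilon)\subseteq F_i\subseteq E_i((1+\varepsilon)^2)$ that form a system of VC-dimension at most a constant.*

PROOF. The balls $\{x\mid d(c,x)\le r\}$ have VC-dimension less than $2h^2$; the argument is that of [3, 7]. Suppose $y_1,\dots,y_{h^2},y'_1,\dots,y'_{h^2}$ are shattered. For each $i,j$ take a ball that contains just $y_i$ and $y'_j$ among them. Let $W_{ij}$ consist of shortest paths from its center to these two vertices.

By Lemma 3.3, two such paths belonging to disjoint pairs meet at a vertex $z$. Of their two ends, the one nearer from $z$ lies in both balls, a contradiction. The same bound holds for the balls $\{x\mid d(x,c)\le r\}$.

Put $s_i=(1+\varepsilon)r_i$ and

$$F_i=\bigcup_{u=0}^{\lfloor1/\varepsilon\rfloor}\{x\mid d(q_i,x)\le(u+1)\varepsilon s_i,\ \ d(x,p_i)\le s_i-d(p_i,q_i)-u\varepsilon s_i\}.$$

The first inclusion follows by taking $u=\lfloor d(q_i,x)/(\varepsilon s_i)\rfloor$, and the second by adding the two inequalities. Each $F_i$ is a Boolean combination of a constant number of balls, which bounds the VC-dimension. □

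A *band* is a family of jobs whose limits lie in an interval $(\varepsilon r,r]$. The *ratio* of a graph is its number of edges divided by its number of vertices. The separator recursions in the next two proofs follow FOX, PACH & SUK [5].

**LEMMA 5.2.** *Suppose that in a band every vertex lies in at most $\lambda$ sets $F_i$, and that the compatibility graph has ratio $\rho$. Then the band contains at least $c\rho/\lambda$ pairwise incompatible jobs, for a constant $c>0$.*

PROOF. Scale the lengths so that $r=1$, and put $\delta=\varepsilon^2/3$. A vertex that nearly serves $i$ then lies in $F_i$. Take $k$ from the fractional Helly theorem and $t=t(H_1,H_2,\delta,3k)$ from Theorem 4.1.

Call a set of $t$ jobs *scattered* if no $k$ of its sets $F_i$ have a common point. The union of three scattered sets is $3k$-sparse. So no three scattered sets are pairwise joined.

We claim that there are constants $A\ge1$ and $c_1\in(0,1)$ with the following property.

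(∗) *Every induced subgraph of ratio $\rho'\ge A\lambda$ contains a scattered set and at least $c_1\rho'$ common neighbors of it.*

By passing to an induced subgraph of largest ratio, we may assume that no subgraph has ratio above $\rho'$. Every induced subgraph with $s$ vertices is then the union of two induced subgraphs that share at most $c_h\sqrt{\rho's}$ vertices, each of order at most $2s/3+c_h\sqrt{\rho's}$.

Split repeatedly while $s>B\rho'$, where $B$ is a large constant. Each part has order at most $3s/4$, and the two parts have total order at most $s(1+c_h\sqrt{\rho'/s})$. Along any chain of splits the terms $\sqrt{\rho'/s}$ are dominated by a geometric series. So for large $B$ the product of these factors is at most 2.

The final parts thus cover all edges and have at most twice the original total order. One of them has ratio at least $\rho'/2$. Its order $s$ satisfies $\rho'\le s\le B\rho'$, so its average degree is at least $s/B$.

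Draw $t$ jobs from this part independently and uniformly. By convexity, their expected number of common neighbors is at least $B^{-t}s$. Put $c_1=B^{-t}/2$. With probability at least $c_1$ they have at least $c_1s$ common neighbors.

On the other hand, choose $A$ large. By the fractional Helly theorem, $t$ random jobs from any $A\lambda$ or more jobs are then distinct and scattered with probability above $1-c_1$. This proves (∗). It also shows that any $A\lambda$ or more jobs include a scattered set.

If $\rho<A\lambda$, one job suffices for the lemma. Otherwise (∗) gives a scattered set $T$ with a set $U$ of at least $c_1\rho$ common neighbors.

Suppose an induced subgraph on part of $U$ had ratio at least $A\lambda/c_1$. By (∗) it would contain a scattered set $T'$ with at least $A\lambda$ common neighbors, and these would include a scattered set $T''$. Then $T,T',T''$ would be pairwise joined, which is impossible.

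So every subgraph on part of $U$ has a vertex of degree below $2A\lambda/c_1$. Greedy selection gives an independent set of size at least $|U|/(2A\lambda/c_1+1)$. □

Let $\tau^*$ be the least total weight of a nonnegative weighting of $V$ that gives each $F_i$ weight at least 1.

**LEMMA 5.3.** *For a band, $\tau^*=O(\nu\log^2(2\nu))$.*

PROOF. By linear programming duality there is a probability distribution on the jobs under which every vertex lies in $F_i$ with probability at most $1/\tau^*$. The dual set system has constant VC-dimension. So the approximation theorem gives a multiset of $n=O((\tau^*)^3)$ jobs in which every vertex lies in at most $\lambda=2n/\tau^*$ sets. Regard copies as distinct jobs.

Let $L$ be a large constant. As long as some component of the compatibility graph has $s\ge2$ vertices and fewer than $(s/(L\log 2n))^2$ edges, delete a separator from it. This removes a fraction at most $c_h/(L\log 2n)$ of that component. The recursion has depth $O(\log 2n)$, so for large $L$ at least $n/2$ jobs remain.

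A final component of order $s$ has an independent set of size $\Omega(s/(\lambda\log^2 2n))$. This follows from Lemma 5.2 if $s\ge2$, and it is trivial if $s=1$. Summing over the components gives $\nu=\Omega(\tau^*/\log^2(2\tau^*))$, which implies the lemma. □

**THEOREM 5.4.** (*Approximate Duality*). *If neither $H_1$ nor $H_2$ is a minor of $G$, then $\tau_{(1+\varepsilon)^2}=O(\nu\log^3(2\nu))$.*

PROOF. Divide the jobs into bands $\varepsilon^{1-j}<r_i\le\varepsilon^{-j}$, for $j\in\mathbb Z$. Process the bands with even $j$ in increasing order.

In each band consider the jobs that are compatible with no previously selected job. Select a largest pairwise incompatible set among them, and cover them fractionally by Lemma 5.3. Also put weight 1 on $p_i$ for each selected job $i$.

Any other job $i'$ of the band is compatible with a selected job $i$ that has $r_i\le\varepsilon r_{i'}$. By (1), $p_i\in F_{i'}$. So all jobs in even bands are fractionally covered. The selected jobs are pairwise incompatible, and hence the total weight is $O(\nu\log^2(2\nu))$.

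The odd bands are treated in the same way. Thus $\tau^*=O(\nu\log^2(2\nu))$ for the whole instance. By Lemma 5.1 and the net theorem, $O(\tau^*\log(2\tau^*))$ vertices meet all the sets $F_i$. □

Since $\varepsilon$ is arbitrary, this completes the proof of Theorem 1.1.

For rational data and fixed $\varepsilon$, such a cover can be found in randomized polynomial time. It suffices to solve the linear program for $\tau^*$ and to sample the net from its solution. The structure theorem is used only in the analysis.

## 6. THE ROUND-TRIP ℓ-CENTER PROBLEM

Give each job a nondecreasing cost function $f_i$ in place of a limit, and let $1\le\ell<m$. Write $D_i(X)=\min_{x\in X}D_i(x)$. The round-trip ℓ-center problem asks for

$$z_\ell=\min_{|X|\le\ell}\ \max_i f_i(D_i(X)).$$

Put $\alpha=\max_i f_i(D_i(p_i))$ and $\beta_{ij}=\min_{x\in V}\max\{f_i(D_i(x)),f_j(D_j(x))\}$. Following [6], the dual value is

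$$z_\ell^*=\max\Big\{\alpha,\ \max_{|I|=\ell+1}\ \min_{i,j\in I,\ i\ne j}\beta_{ij}\Big\}.$$

It depends only on one-depot problems for one or two jobs. On a tree it equals $z_\ell$.

**THEOREM 6.1.** *Let $\mathcal G$ satisfy condition (a) of Theorem 1.1, let $G\in\mathcal G$ and let $\varepsilon>0$. There is a set $X$ of at most $C(\mathcal G,\varepsilon)\,\ell\log^3(2\ell)$ depots such that*

$$\max_i f_i\Big(\frac{D_i(X)}{1+\varepsilon}\Big)\le z_\ell^*\le z_\ell .$$

PROOF. The function $D_i$ is smallest at $p_i$, so $\alpha\le z_\ell$. With $\ell$ depots, two of any $\ell+1$ jobs use the same depot. This gives the second inequality.

Let $r_i$ be the largest value $D_i(x)$ with $f_i(D_i(x))\le z_\ell^*$. It exists because $\alpha\le z^*_\ell$. A zero limit can be replaced by a small positive one without changing $E_i$ or $E_i(1+\varepsilon)$.

With these limits, $i$ and $j$ are compatible exactly when $\beta_{ij}\le z_\ell^*$. Hence $\nu\le\ell$, and Theorem 1.1(b) supplies $X$. □

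## 7. INTERPRETATION OF THE DUALITY RESULTS

(1) Suppose that on a planar network any two jobs can share a depot. Then a number of depots depending only on $\varepsilon$ serves all jobs with stretch $1+\varepsilon$. The same holds without a $K_5$ minor, or without a $K_{3,3}$ minor, since each of these graphs is both projective-planar and edge-apex. It fails for networks without a $K_6$ minor, which include all edge-apex networks.

(2) Some stretch is necessary on planar networks, even with two-way streets. Take $n$ pairwise crossing segments in the plane, no three through one point. Make their ends and crossings vertices, and use Euclidean lengths. Let $p_i,q_i$ be the ends of segment $i$, and put $r_i=2d(p_i,q_i)$. The region $E_i$ consists of the vertices on that segment, so $\nu=1$ and $\tau_1\ge n/2$.

(3) If a minor-closed class omits a planar graph, then its treewidth is at most some $w$ [15]. The bags meeting a region form a subtree of a tree decomposition, so duality on trees gives the known bound $\tau_1\le(w+1)\nu$. The minor-closed classes thus fall into three kinds.

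| The class | Stretches $\sigma$ for which $\tau_\sigma$ is bounded by a function of $\nu$ |
|---|---|
| omits a planar graph | $\sigma\ge1$ |
| contains all planar graphs and satisfies (a) | $\sigma>1$ |
| violates (a) | $\sigma\ge2$ |

(4) The planar case contains the piercing problem for axis-parallel rectangles. Direct a square grid north and east with length 0, and add an arc of length 1 from the northeast corner to the southwest corner. Let $q_i\neq p_i$ be the southwest and northeast corners of a rectangle, and put $r_i=1$. For every $\sigma<2$ the set $E_i(\sigma)$ is that rectangle. A linear packing-covering bound for rectangles, asked for by Gyárfás and Lehel, was announced only recently [18]. We do not know whether the factor $\log^3(2\nu)$ in Theorem 1.1 can be removed.
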